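# How Many Nonparametric Fits Does a Partially Linear Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially linear model adds an unconstrained $d$-dimensional linear class to a bounded, possibly nonconvex class $\mathcal H$. We ask what this addition costs when $\mathcal H$ is accessible only through a routine that minimizes empirical risk over it. We consider well-specified fixed design regression with $n$ observations and standard Gaussian noise. For classes of radius one whose metric entropy at scale $1/n$ is at most $D$, where $C_0d\log n\le D\le n$, the minimax squared error achievable with $Q$ calls to the routine is, up to universal constants,
$$\frac Dn+Q^{-1/d}\sqrt{\frac Dn}+Q^{-1-2/d}.$$
The upper bound uses only unweighted least squares calls. The lower bound allows calls with arbitrary convex losses, unlimited computation between calls, and an arbitrary output. Thus an error of order $D/n$, which takes one call in the absence of the linear part, takes $(n/D)^{d/2}$ calls in its presence, up to a factor exponential in $d$.

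## 1 Introduction

Huang and Szepesvári [2014] study empirical risk minimization over $\mathcal H+\mathcal G$, where $\mathcal H$ is bounded with a finite entropy integral and $\mathcal G$ is an unconstrained linear class. Under regularity conditions they bound the excess risk at the rate $n^{-1/2}$. Their class $\mathcal H$ need not be convex, and their model may be underdetermined: a function can split into $h+g$ in many ways.

Their result concerns the exact minimizer over $\mathcal H+\mathcal G$. What one usually has is a routine for fitting $\mathcal H$ alone. Can this routine be turned into a good method for $\mathcal H+\mathcal G$, and how often must it be called? If $\mathcal H$ is convex, the empirical risk minimized over $h$ is a convex function of $g$, and cutting-plane methods apply [Nemirovski and Yudin, 1983]. In general, one can search a grid of linear parts, at a cost exponential in $d$. One may hope to avoid this search, since the goal is only to predict well and the prediction need not lie in $\mathcal H+\mathcal G$.

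We determine the optimal trade-off between error and number of calls for Gaussian regression with fixed design. In the range stated in the abstract, and in the worst case over the model, the search cannot be avoided if one wants the statistical rate. For smaller budgets, the optimal method combines a coarse search with greedy averaging. The obstruction comes from the model being underdetermined: the linear part can cancel the component of $h$ that the routine needs in order to locate $h$.

**Related work.** Backfitting [Buja, Hastie and Tibshirani, 1989] alternates between the two fits, and is one of the methods covered by our lower bound. Bing and Wang [2026] show that adding a linear part to kernel ridge regression, a convex problem, does not increase its computational cost. Gu [2026] and Gu, Yin, Cai and Fan [2026] use black-box learners to estimate the linear coefficient, and describe the black box by its statistical errors rather than by a budget of calls. Lower bounds with optimization oracles are known in online learning [Hazan and Koren, 2016; Attias, Hanneke and Ramaswami, 2026]. To our knowledge, the question above has not been studied.

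Our algorithm takes steps in the manner of Frank and Wolfe [1956] on the Q-aggregation criterion of Rigollet [2012] and Dai, Rigollet and Zhang [2012]. Their greedy methods optimize over the dictionary, which here would be $\mathcal H$ projected away from $\mathcal G$, and this is the set we cannot access. The statistical analysis uses the offset complexity of Liang, Rakhlin and Sridharan [2015]. The term $\sqrt{D/n}$ is the rate of convex aggregation [Tsybakov, 2003], and the exponent $1+2/d$ also occurs in approximation by convex combinations [Makovoz, 1996]. Hiding a minimizer in a small cell is a classical idea [Nemirovski and Yudin, 1983]. Our main new tool is a way of doing so against all convex losses at once, in a class of small entropy (Lemma C.1).

## 2 Problem Setting and Notation

We identify a function with its vector of values at $n\ge2$ fixed design points. Let $\langle f,g\rangle_n=\frac1n\sum_if_ig_i$, with norm $\|\cdot\|_n$. Let $\mathcal H\subset\mathbb R^n$ be nonempty and compact, and let $\mathcal G$ be a subspace of dimension at most $d$, where $d\ge1$. We write $\Pi$ for the orthogonal projection onto $\mathcal G$, and $P=I-\Pi$. We observe
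$$Y=f^*+\xi,\qquad f^*\in\mathcal H+\mathcal G,\qquad \xi\sim N(0,I_n).$$

A *query* is a function $q(v)=\sum_i\ell_i(v_i)$, where each $\ell_i:\mathbb R\to\mathbb R$ is convex. This includes weighted and subsampled fits with any convex loss and any responses. The *least squares query with target $z$* is $q(v)=\|v-z\|_n^2$. An *oracle* for $\mathcal H$ maps each query to one of its minimizers over $\mathcal H$.

An *instance* consists of $\mathcal G$, $\mathcal H$, an oracle and $f^*$. A *$Q$-call learner* knows $\mathcal G$ and the numerical parameters of the problem, but not $\mathcal H$. It sees $Y$, makes at most $Q$ queries, and returns some $\hat f\in\mathbb R^n$. It may be adaptive and randomized, and is assumed measurable.

The entropy $H(u,\mathcal H)$ is the logarithm of the least number of $\|\cdot\|_n$-balls of radius $u$, centered in $\mathcal H$, that cover $\mathcal H$. The volume of the Euclidean unit ball of $\mathbb R^d$ is $v_d$. Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change.

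## 3 Assumptions and Results

**Assumption 3.1** (Boundedness). $\|h\|_n\le1$ for all $h\in\mathcal H$.

**Assumption 3.2** (Entropy). $H(1/n,\mathcal H)\le D$.

For integers $Q\ge1$, define
$$\psi=\frac Dn+Q^{-1/d}\sqrt{\frac Dn}+Q^{-1-2/d}.$$

**Theorem 3.1.** *There are universal constants $C_0,c>0$ such that the following holds whenever $C_0d\log n\le D\le n$. For every $Q$-call learner there is an instance satisfying Assumptions 3.1 and 3.2 on which*
$$\mathbb P\big(\|\hat f-f^*\|_n^2\ge c\,\psi\big)\ge 3/4 .$$
*The instance can be chosen so that, for all $u\in(0,1]$,*
$$H(u,\mathcal H)\le d\log(3/u)+D\,\mathbf 1\big\{u<\max(Q^{-1/d},\sqrt{D/n})\big\}.\tag{1}$$
*If $d=1$, then $\mathcal G$ can be the constant functions. If $c$ is replaced by $c/\min(d,\log n)$, one can also require $\|h\|_\infty\le1$ for all $h\in\mathcal H$.*

The condition $D\gtrsim d\log n$ allows $\mathcal H$ to contain a ball of $\mathcal G$, as it may in an underdetermined model.

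We now describe the matching learner. Its state is a finitely supported distribution $\mu$ on $\mathcal H$. We write $y=PY$, $\bar b=\mathbb E_{h\sim\mu}Ph$ and $V=\mathbb E_{h\sim\mu}\|Ph-\bar b\|_n^2$.

**Algorithm 1** (with parameter $\nu\in[0,1/2]$).

1. Query the target $y$, and let $\mu$ be the point mass at the answer.
2. For $k=1,2,\dots$, as long as $50\cdot2^k\le Q$, run the following phase.
   - Set $\nu_k=\max(\nu,2^{-k})$, $\rho_k=3\cdot2^{-k/d}$ and $\tau_k=\nu_k\rho_k^2$. Cover the unit ball of $\mathcal G$ by at most $2^k$ balls of radius $\rho_k$ centered in $\mathcal G$, and visit their centers in turn.
   - At center $a$, query the target $z=a+\bar b+(y-\bar b)/(2\nu_k)$. For the answer $h$, compute
$$J(h)=2\langle\bar b-y,Ph-\bar b\rangle_n+2\nu_k\|Ph-\bar b\|_n^2-\nu_kV .$$
   - If $J(h)\le-\tau_k$, *accept* $h$: replace $\mu$ by $(1-\nu_k)\mu+\nu_k\delta_h$ and query again at the same center. Otherwise move to the next center.
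   - End the phase when the centers are exhausted or $24\cdot2^k$ answers have been accepted.
3. Return $\hat f=\bar b+\Pi Y$.

**Theorem 3.2.** *Let $d\le D$ and let Assumptions 3.1 and 3.2 hold. With $\nu=\min(1/2,Q^{1/d}\sqrt{D/n})$, Algorithm 1 makes at most $Q$ least squares queries and satisfies $\mathbb E\|\hat f-f^*\|_n^2\le C\psi$. Consequently, if $C_0d\log n\le D\le n$, the minimax risk of $Q$-call learners under these assumptions lies between $c\psi$ and $C\psi$.*

In this range, the theorems have the following worst-case consequences.

- Risk $O(D/n)$ is achieved with $\lceil(n/D)^{d/2}\rceil$ calls, while risk at most $KD/n$ requires at least $(c\sqrt{n/D}/K)^d$ calls. Adding only an intercept already raises the number of calls from one to order $\sqrt{n/D}$.
- Risk $O(\sqrt{D/n})$ is achieved with $\lceil\sqrt{n/D}\rceil$ calls, whatever $d$ is. No learner with at most $2^d$ calls improves this by more than a constant factor.

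We also obtain the trade-off for classes with polynomial entropy and a finite entropy integral.

**Corollary 3.3.** *Fix $d\ge1$, $p\in(0,2)$ and a sufficiently large $K=K(d,p)$. Replace Assumption 3.2 by the condition that $H(u,\mathcal H)\le Ku^{-p}$ for all $u\in(0,1]$. For all large $n$ and all $Q\ge(\log n)^{d/p}$, the minimax risk of $Q$-call learners is*
$$n^{-2/(2+p)}+n^{-1/2}Q^{-(2-p)/(2d)}+Q^{-1-2/d},$$
*up to constants depending on $d$, $p$ and $K$. In particular, the number of calls needed for the rate $n^{-2/(2+p)}$ is of order $n^{d/(2+p)}$.*

## 4 Conclusions

A linear part that is statistically cheap can be expensive to fit through a routine for the nonparametric part, and we have found the order of this cost. Our lower bounds are worst-case statements in the oracle model, so they do not exclude fast methods that exploit the structure of a particular class. We leave open the case $D\ll d\log n$, queries with nonconvex losses, and the corresponding trade-off for random designs.

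## References

- I. Attias, S. Hanneke and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- X. Bing and C. Wang. Adaptive kernel ridge regression with linear structure: sharp oracle inequalities and minimax optimality. arXiv:2605.11806, 2026.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. *Ann. Statist.*, 1989.
- D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, 2012.
- R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
- A. Giannopoulos and M. Hartzoulaki. Random spaces generated by vertices of the cube. *Discrete Comput. Geom.*, 2002.
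- Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
- Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
- E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
- R. Huang and Cs. Szepesvári. A finite-sample generalization bound for semiparametric regression: partially linear models. *AISTATS*, 2014.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- P. Rigollet. Kullback–Leibler aggregation and misspecified generalized linear models. *Ann. Statist.*, 2012.
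- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

## A Appendix

We begin with three elementary lemmas. Appendix B then analyzes the algorithm and proves Theorem 3.2 and Corollary 3.3, taking the lower bound for granted. The lower bound, which needs more work, is proved in Appendix C.

**Lemma A.1** (Convex Comparison). *Let $X$ and $\eta$ be finitely supported real random variables with $\mathbb E\eta=0$, $|\eta|\le\alpha$ and $\inf_t\mathbb E|X-t|\ge\alpha$. Then $\mathbb E\ell(\mathbb EX+\eta)\le\mathbb E\ell(X)$ for every convex $\ell$.*

*Proof.* We may assume that $\mathbb EX=0$. For every $t$,
$$\mathbb E|\eta-t|\le\tfrac12|\alpha-t|+\tfrac12|\alpha+t|=\max(\alpha,|t|)\le\mathbb E|X-t| .$$
On a finite set, $\ell$ agrees with an affine function plus a nonnegative combination of the functions $|\cdot-t|$. □

From now on, $m=\min(d,3)$. For an $m\times d$ matrix $\Gamma$, let $\Delta(\Gamma)=\det(\Gamma\Gamma^\top)^{1/2}$. The matrix *spanned* by $\theta_0,\dots,\theta_m\in\mathbb R^d$ is the one with rows $\theta_l-\theta_0$, $1\le l\le m$.

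**Lemma A.2** (Volumes and Simplices).

*(i) Let $S\subset\mathbb R^d$ be bounded and measurable. If every matrix spanned by points of $S$ has $\Delta(\Gamma)\le\rho^m$, then $\operatorname{vol}(S)\le(2\rho)^dv_d$.*

*(ii) If $\phi$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$ and $\Delta(\Gamma)>0$, then $\mathbb E\|\Gamma\phi\|_2^{-2}\le\Delta(\Gamma)^{-2/m}$.*

*Proof.* (i) By continuity, we may assume that $S$ is nonempty and compact. Pick $\theta_0\in S$. Let $\theta_l\in S$ be farthest from the affine hull of $\theta_0,\dots,\theta_{l-1}$, at distance $t_l$. Then $t_1\ge\dots\ge t_m$ and $t_1\cdots t_m=\Delta(\Gamma)\le\rho^m$.

In suitable orthonormal coordinates, $S-\theta_0$ lies in the product of the intervals $[-t_l,t_l]$, $l<m$, and a ball of dimension $d-m+1$ and radius $t_m$. Since $t_m\le\rho$,
$$\operatorname{vol}(S)\le2^{m-1}v_{d-m+1}\,t_1\cdots t_m\,t_m^{d-m}\le2^{m-1}v_{d-m+1}\rho^d .$$
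The ratio $2^{m-1}v_{d-m+1}/v_d$ equals $1$ for $d=1$, $4/\pi$ for $d=2$, and $2d/\pi$ for $d\ge3$. It is therefore at most $2^d$.

(ii) The case $d=1$ is immediate. Otherwise, write the projection of $\phi$ on the row space of $\Gamma$ as $RU$, where $U$ is a uniform unit vector in that space, independent of $R\ge0$. Integration in polar coordinates gives $\mathbb E\|\Gamma U\|_2^{-m}=1/\Delta(\Gamma)$. By Jensen's inequality, $\mathbb E\|\Gamma U\|_2^{-2}\le\Delta(\Gamma)^{-2/m}$.

If $d\le3$, then $R^2=d$. If $d>3$, then $R^2/d$ has the $\mathrm{Beta}(3/2,(d-3)/2)$ law, so $\mathbb ER^{-2}=(d-2)/d$. In both cases $\mathbb ER^{-2}\le1$. □

For $N\le n$, we split the design into $N$ blocks, each of size at least $n/(2N)$. We regard vectors in $\mathbb R^N$ as functions that are constant on the blocks. A query on $\mathbb R^n$ then restricts to a query on $\mathbb R^N$.

**Lemma A.3** (Fano's Inequality on Blocks). *Let $200\le N\le n$ and let $\sigma$ be uniform on $\{\pm1\}^N$. If the mutual information satisfies $I(\sigma;\hat f)\le N/100$, then for every $\varepsilon>0$,*
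$$\mathbb P\big(\|\hat f-\varepsilon\sigma\|_n^2\ge\varepsilon^2/8\big)\ge7/8 .$$

*Proof.* Let $\hat\sigma_j\in\{\pm1\}$ be the sign of the average of $\hat f$ on block $j$. Let $E$ be the event that $\hat\sigma$ and $\sigma$ differ in at most $N/4$ places. If the two vectors were independent, $E$ would have probability at most $e^{-N/8}$, by Hoeffding's inequality. Data processing for relative entropy therefore gives
$$\mathbb P(E)\le\frac{N/100+\log2}{N/8}\le\frac18 .$$
Each block with the wrong sign contributes at least $\varepsilon^2/(2N)$ to the squared error. □

## B The Proof of Theorem 3.2

The algorithm works with the criterion $F_\nu(\mu)=\|\bar b-y\|_n^2+\nu V$. We compare it with
$$F^*=\min_{h\in\mathcal H}\|Ph-y\|_n^2=\min_{f\in\mathcal H+\mathcal G}\|Y-f\|_n^2 .$$
The first lemma is deterministic.

**Lemma B.1.** *Under Assumption 3.1, for every $Y$, Algorithm 1 makes at most $Q$ queries and ends with*
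$$F_\nu(\mu)\le F^*+C(\nu+1/Q)\,Q^{-2/d}.$$

*Proof.* The required covers exist, since the unit ball of $\mathcal G$ is covered by $(3/\rho)^d$ balls of radius $\rho\le1$, and by one ball of any larger radius. Phase $k$ makes at most $25\cdot2^k$ queries, so the total is at most $Q$.

Let $h^\circ$ attain $F^*$. Since $\|h-y\|_n^2=\|Ph-y\|_n^2+\|\Pi h\|_n^2$, the first answer has $\|Ph-y\|_n^2\le F^*+1$. This proves the lemma for $Q<100$.

Consider phase $k$, and write $F=F_{\nu_k}$. Accepting $h$ changes $\bar b$ to $\bar b+\nu_k(Ph-\bar b)$, and changes $V$ to $(1-\nu_k)V+\nu_k(1-\nu_k)\|Ph-\bar b\|_n^2$. Expanding the square, the new state $\mu'$ satisfies
$$F(\mu')\le F(\mu)+\nu_kJ(h)\le F(\mu)-\nu_k\tau_k.\tag{2}$$
Since $\nu_k\le1/2$, we also have
$$J(h^\circ)=F^*-F(\mu)-(1-2\nu_k)\|Ph^\circ-\bar b\|_n^2\le F^*-F(\mu).$$
For the target $z$ used at center $a$, the function $2\nu_k\|h-z\|_n^2$ differs from $J(h)+2\nu_k\|\Pi h-a\|_n^2$ by a term independent of $h$. Thus, if $\|\Pi h^\circ-a\|_n\le\rho_k$, the answer satisfies
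$$J(h)\le F^*-F(\mu)+2\tau_k.\tag{3}$$

We claim that phase $k$ ends with $F(\mu)\le F^*+3\tau_k$. It starts with $F(\mu)\le F^*+24\tau_k$. For $k=1$ this holds because $\tau_1\ge1$. For $k>1$ it follows by induction from $\nu_k\le\nu_{k-1}$ and $\tau_{k-1}\le8\tau_k$.

If $24\cdot2^k$ answers are accepted, then (2) lowers $F$ by at least $24\tau_k$, and the claim holds. Otherwise, an answer is rejected at every center, including one within distance $\rho_k$ of $\Pi h^\circ$. At that moment $J(h)>-\tau_k$, so (3) gives $F(\mu)<F^*+3\tau_k$. By (2), $F$ does not increase afterwards. This proves the claim.

The last phase has $2^k>Q/100$, and $F_\nu\le F_{\nu_k}$. The lemma follows. □

The next lemma converts this into a risk bound. Let
$$\omega(u)=\min\Big\{u,\ n^{-1/2}\int_0^uH^{1/2}(t,\mathcal H)\,dt\Big\}.$$

**Lemma B.2.** *Under Assumption 3.1, for all $\nu\in(0,1/2]$ and $u>0$,*
$$\mathbb E\|\hat f-f^*\|_n^2\le C\Big[\frac dn+\frac{H(u,\mathcal H)}{\nu n}+\omega(u)+\nu u^2+\Big(\nu+\frac1Q\Big)Q^{-2/d}\Big].$$

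*Proof.* Let $b^*=Pf^*\in P\mathcal H$, and define
$$Z=\sup_{h\in\mathcal H}\big\{2\langle\xi,Ph-b^*\rangle_n-\nu\|Ph-b^*\|_n^2\big\}.$$
We have $y=b^*+P\xi$ and $\mathbb E_{h\sim\mu}\|Ph-b^*\|_n^2=\|\bar b-b^*\|_n^2+V$. Hence
$$F_\nu(\mu)-\|b^*-y\|_n^2=\|\bar b-b^*\|_n^2-2\langle\xi,\bar b-b^*\rangle_n+\nu V\ge(1-\nu)\|\bar b-b^*\|_n^2-Z .$$
Also, $F^*\le\|b^*-y\|_n^2$ and $\|\hat f-f^*\|_n^2=\|\bar b-b^*\|_n^2+\|\Pi\xi\|_n^2$, where $\mathbb E\|\Pi\xi\|_n^2\le d/n$. By Lemma B.1, it remains to bound $\mathbb EZ$.

Let $\pi(h)$ be a nearest point to $h$ in a minimal $u$-net of $\mathcal H$. Put $w=P\pi(h)-b^*$ and $e=P(h-\pi(h))$. Since $\|w+e\|_n^2\ge\|w\|_n^2/2-u^2$,
$$Z\le\max_w\big\{2\langle\xi,w\rangle_n-\tfrac\nu2\|w\|_n^2\big\}+2\sup_e\langle\xi,e\rangle_n+\nu u^2 .$$
Each variable $W$ in the maximum satisfies $\mathbb E\exp(\nu nW/4)=1$. The expected maximum is therefore at most $4H(u,\mathcal H)/(\nu n)$.

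The vectors $e$ have norm at most $u$, and for $t\le u$ they are covered by $\exp(2H(t,\mathcal H))$ balls of radius $t$. The Cauchy–Schwarz inequality and the entropy integral bound of Dudley [1967] give $\mathbb E\sup_e\langle\xi,e\rangle_n\le C\omega(u)$. □

*Proof of Theorem 3.2.* Apply Lemma B.2 with $u=1/n$. For the stated $\nu$, both $D/(\nu n)$ and $\nu Q^{-2/d}$ are at most $2D/n+Q^{-1/d}\sqrt{D/n}$. This gives the upper bound. The lower bound is Theorem 3.1. □

*Proof of Corollary 3.3.* Put $w=\max(Q^{-1/d},n^{-1/(2+p)})$. The claimed rate has the same order as
$$n^{-1/2}w^{1-p/2}+Q^{-1-2/d}.\tag{4}$$
The upper bound is Lemma B.2 with $u=w$ and $\nu=\frac12n^{-1/2}w^{-1-p/2}\le\frac12$.

For the lower bound, apply Theorem 3.1 with $D=C_0dw^{-p}$. For large $n$, the assumption on $Q$ gives $C_0d\log n\le D\le n$. Since $\sqrt{D/n}\le\sqrt{C_0d}\,w$, the bound (1) implies $H(u,\mathcal H)\le Ku^{-p}$ when $K$ is large enough. Finally, $\psi$ is at least a constant multiple of (4). To see this, use the second term of $\psi$ if $w=Q^{-1/d}$, and the first term otherwise. □

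## C The Proof of Theorem 3.1

The regression function will be $\varepsilon\sigma$, for a random sign vector $\sigma$. The class $\mathcal H$ will contain $\Phi\theta^*+\varepsilon\sigma$, where $\theta^*$ is random, and the linear part will cancel $\Phi\theta^*$. The data then carry no information about $\theta^*$. We fill the rest of $\mathcal H$ with decoys, chosen so that any fixed query prefers a decoy for all but a small set of values of $\theta^*$.

**Lemma C.1** (Decoys). *Let $N\le n$ and $1/n\le\varepsilon\le\rho\le1$. There are an $N\times d$ matrix $\Phi$ whose rows have Euclidean norm $\sqrt d$, a set $\mathcal B\subset[-\rho,\rho]^N$, and nonempty subsets $\mathcal B_\sigma\subset\mathcal B$ for $\sigma\in\{\pm1\}^N$, with the following properties.*

*(i) For a universal constant $C_1$,*
$$\log|\mathcal B|\le C_1(N\varepsilon^2/\rho^2+d\log n),\qquad\log|\mathcal B_\sigma|\le C_1d\log n .$$

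*(ii) For every $\sigma$, every query $q$ on $\mathbb R^N$ and every nonempty compact convex $A\subset\mathbb R^d$, the set*
$$S=\Big\{\theta\in A:\ q(\Phi\theta+\varepsilon\sigma)<\min_{\theta'\in A,\ b\in\mathcal B_\sigma}q(\Phi\theta'+b)\Big\}$$
*has volume at most $(2\rho)^dv_d$.*

*If $d=1$, all entries of $\Phi$ can be taken equal to one.*

We defer the proof to Appendix C.1 and first deduce the theorem. Let $\kappa_0=\min(\sqrt d,\sqrt{2\log(8n)})$. We take $\kappa=1$ for the main statement and $\kappa=\kappa_0$ for the statement about $\|\cdot\|_\infty$. Set
$$\rho=Q^{-1/d}/(128\kappa).$$

**Lemma C.2.** *Let $200\le N\le n$, $1/n\le\varepsilon\le\rho$ and $n\varepsilon^2\le N/100$. With the sets of Lemma C.1, consider either of the following choices:*

*(a) $\mathcal B'=\mathcal B$;*

*(b) $\mathcal B'=\mathcal B_\sigma$, provided that $Q\log|\mathcal B|\le N/200$.*

*Then every $Q$-call learner has squared error at least $\varepsilon^2/8$, with probability at least $3/4$, on some instance that satisfies Assumption 3.1 and*
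$$H(u,\mathcal H)\le d\log(3/u)+\log(2|\mathcal B'|)\,\mathbf 1\{u<4\rho\},\qquad 0<u\le1.\tag{5}$$
*If $\kappa=\kappa_0$, the instance also has $\|h\|_\infty\le1$ for all $h\in\mathcal H$.*

*Proof.* Let $\theta$ be uniform in the unit ball of $\mathbb R^d$. Then $\mathbb E\|\Phi\theta\|_n^2\le1$, so $\|\Phi\theta\|_n>2$ has probability at most $1/4$. Each coordinate of $\Phi\theta$ is bounded by $\sqrt d$. By the spherical cap bound, it exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$. Thus $\|\Phi\theta\|_\infty>\kappa_0$ also has probability at most $1/4$. It follows that the convex set
$$A=\frac1{4\kappa}\big\{\theta:\ \|\theta\|_2\le1,\ \|\Phi\theta\|_n\le2,\ \|\Phi\theta\|_\infty\le\kappa_0\big\}$$
has volume at least $(8\kappa)^{-d}v_d$.

Draw $\sigma$ and $\theta^*$ independently and uniformly from $\{\pm1\}^N$ and $A$. Define
$$\mathcal G=\Phi\mathbb R^d,\qquad\mathcal H_0=\Phi A+\mathcal B',\qquad h^*=\Phi\theta^*+\varepsilon\sigma,\qquad\mathcal H=\mathcal H_0\cup\{h^*\}.$$
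Let $f^*=\varepsilon\sigma=h^*-\Phi\theta^*$. The norm bounds on $\mathcal H$ follow from the definition of $A$.

The set $\Phi A$ has a $u$-net of size at most $(1+1/u)^d$. Adding the elements of $\mathcal B'$ to this net, and including $h^*$, gives (5) for $u<4\rho$. For $u\ge4\rho$, it suffices to add one fixed element of $\mathcal B'$ to a $u/2$-net of $\Phi A$.

We next define the oracle. Fix an ordering of $\mathcal B$. The *reference oracle* returns a minimizer $\Phi\theta+b$ over $\mathcal H_0$, using the first optimal $b\in\mathcal B'$ and then the optimal $\theta\in A$ of least norm. The actual oracle returns $h^*$ if $q(h^*)<\min_{\mathcal H_0}q$, and otherwise agrees with the reference oracle.

Run the learner with the reference oracle. This run is independent of $\theta^*$. By Lemma C.1(ii), the probability that the actual oracle would answer any of its queries differently is at most
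$$Q\,(2\rho)^d(8\kappa)^d=8^{-d}\le1/8.\tag{6}$$

It remains to bound the information in the reference run. The Gaussian observations satisfy $I(\sigma;Y)\le n\varepsilon^2/2\le N/200$. In case (a), the reference oracle does not depend on $\sigma$ and adds no information. In case (b), each answer is determined by the query and an element of $\mathcal B$, so the answers add at most $Q\log|\mathcal B|\le N/200$.

Lemma A.3 thus applies to the reference run. By (6), the actual run has squared error at least $\varepsilon^2/8$ with probability at least $3/4$. The same is then true for some fixed $(\sigma,\theta^*)$. □

*Proof of Theorem 3.1.* Write $s=\sqrt{D/n}\le1$. We choose $c_1>0$ small in terms of $C_1$, and then $C_0$ large in terms of $c_1$ and $C_1$. In particular, $D\ge200$ and $c_1D\ge2$. We distinguish three cases, according to which of $s^2$, $\rho s$ and $\rho^2/Q$ is largest.

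*The largest is $s^2$.* Take $N=\lfloor D\rfloor$, $\varepsilon^2=N/(100n)$ and $\mathcal H=\{\pm\varepsilon\}^N$. Let $\mathcal G$ be the constants, fix any oracle, and draw $f^*$ uniformly from $\mathcal H$. The oracle carries no information about $f^*$, so Lemma A.3 gives an error of order $s^2$. The class has at most $e^D$ elements and diameter $2\varepsilon<s$, so Assumption 3.2 and (1) hold.

*The largest is $\rho s$.* Then $\rho\ge s$. Take $\varepsilon^2=c_1\rho s$ and $N=\lceil100n\varepsilon^2\rceil$. Since $n\varepsilon^2\ge c_1D\ge2$, we have $1/n\le\varepsilon\le\rho$ and $200\le N\le101n\varepsilon^2\le n$. Moreover,
$$\log|\mathcal B|\le C_1\big(101c_1^2+1/C_0\big)D\le D/2 .$$
Apply Lemma C.2(a).

*The largest is $\rho^2/Q$.* Then $Q\le n/D$. Take $N=n$ and $\varepsilon^2=c_1\rho^2/Q$. Again $n\varepsilon^2\ge c_1D\ge2$, so $1/n\le\varepsilon\le\rho$, and also $n\varepsilon^2\le N/100$. Moreover,
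$$Q\log|\mathcal B|\le C_1(c_1+1/C_0)\,n\le N/200,\qquad\log|\mathcal B_\sigma|\le D/2 .$$
Apply Lemma C.2(b).

In the last two cases, (5) implies both (1) and Assumption 3.2. In every case, the error is at least $c\max(s^2,\rho s,\rho^2/Q)$, which is at least a universal multiple of $\psi/\kappa^2$. Finally, $\kappa_0^2\le8\min(d,\log n)$. □

### C.1 The Proof of Lemma C.1

If $S$ were large, it would contain a large simplex. Convexity would then allow us to perturb each coordinate of $\varepsilon\sigma$ by a mean-zero amount, comparable to the spread of the simplex in that coordinate, without raising the query above its average over the vertices. We construct $\mathcal B_\sigma$ so that it supports such a perturbation for every large simplex.

The signs of the decoys come from the following lemma, proved in Appendix C.2. We write $\odot$ for the coordinatewise product.

**Lemma C.3.** *For every $k\ge0$ there is a set $\mathcal U\subset\{\pm1\}^N$ with $|\mathcal U|\le\lceil144(N+1)^2e^k\rceil$ and the following property. Suppose that $\beta\in(\{\varepsilon\}\cup[2\varepsilon,\infty))^N$ and $\sum_j\varepsilon^2/\beta_j^2\le k$. Then, for every $\sigma\in\{\pm1\}^N$,*
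$$\varepsilon\sigma\in\operatorname{conv}\{\beta\odot u:\ u\in\mathcal U,\ u_j=\sigma_j\text{ whenever }\beta_j=\varepsilon\}.$$

*The features.* Let $\phi$ be as in Lemma A.2(ii). We choose the rows $\phi_1,\dots,\phi_N$ of $\Phi$ so that, for every $m\times d$ matrix $\Gamma$ and every $t>0$,
$$\#\{j:\|\Gamma\phi_j\|_\infty\le t\}\le2N\,\mathbb P(\|\Gamma\phi\|_\infty\le t)+Cd\log n.\tag{7}$$
For $d=1$, the choice $\phi_j=1$ works. In general, take independent copies of $\phi$ and use the relative deviation inequality of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1]. It implies that, for a family of sets with growth function $\mathsf S$, with probability at least $1/2$ every member $E$ contains at most $2N\mathbb P(E)+4\log(8\mathsf S(2N))$ sample points. Our sets are intersections of at most six halfspaces, so $\mathsf S(2N)\le(2N+1)^{6(d+1)}$. This gives (7).

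*The amplitudes.* Let $L=\lfloor\log_2(\rho/\varepsilon)\rfloor\le\log_2n$. For $\Gamma$ with $\Delta(\Gamma)\ge\rho^m$, put
$$\alpha_j=\|\Gamma\phi_j\|_\infty/4,\qquad\beta_j=\varepsilon2^{l_j},$$
where $l_j$ is the largest $l\in\{1,\dots,L\}$ with $\varepsilon2^{l+1}\le\alpha_j$, and $l_j=0$ if there is no such $l$. We call the resulting vector $\beta$ a *pattern*. Its entries lie in $[\varepsilon,\rho]$.

A pattern is determined by the position of each row of $\Gamma$ relative to $2NL$ fixed halfspaces in $\mathbb R^d$. Hence there are at most $(2NL+1)^{3d}$ patterns.

If $l_j=L$, then $\beta_j>\rho/2$. Otherwise $\beta_j>\alpha_j/4$. Therefore
$$\frac{\varepsilon^2}{\beta_j^2}\le\frac{4\varepsilon^2}{\rho^2}+\min\Big(1,\frac{256\,\varepsilon^2}{\|\Gamma\phi_j\|_\infty^2}\Big).$$
The sum over $j$ of the last term equals $\int_0^1\#\{j:\|\Gamma\phi_j\|_\infty\le16\varepsilon/\sqrt t\}\,dt$. By (7), this is at most
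$$512N\varepsilon^2\,\mathbb E\|\Gamma\phi\|_\infty^{-2}+Cd\log n .$$
Lemma A.2(ii) gives $\mathbb E\|\Gamma\phi\|_\infty^{-2}\le3/\rho^2$. Thus every pattern satisfies
$$\sum_j\varepsilon^2/\beta_j^2\le k:=C(N\varepsilon^2/\rho^2+d\log n).$$

*The decoys.* Take $\mathcal U$ from Lemma C.3 with this $k$, and let $\mathcal B$ consist of all $\beta\odot u$ with $\beta$ a pattern and $u\in\mathcal U$. For each $\sigma$ and each pattern, Carathéodory's theorem selects at most $N+1$ of the vectors in Lemma C.3 whose convex hull contains $\varepsilon\sigma$. Let $\mathcal B_\sigma$ be the union of these selections over all patterns. The bounds on $|\mathcal U|$ and on the number of patterns prove (i).

By construction, for every $\sigma$ and every $\Gamma$ with $\Delta(\Gamma)\ge\rho^m$, there is a random $b\in\mathcal B_\sigma$ such that
$$\mathbb Eb=\varepsilon\sigma,\qquad|b_j-\varepsilon\sigma_j|\le\alpha_j\quad\text{for all }j.\tag{8}$$
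Indeed, $b_j=\varepsilon\sigma_j$ if $l_j=0$, and otherwise $|b_j-\varepsilon\sigma_j|\le2\beta_j\le\alpha_j$.

*The volume bound.* Suppose that $\theta_0,\dots,\theta_m\in S$ span a matrix $\Gamma$ with $\Delta(\Gamma)\ge\rho^m$. Let $\Theta$ be uniform on these points. Its mean $\bar\theta$ belongs to $A$.

The variable $X_j=\langle\Theta,\phi_j\rangle+\varepsilon\sigma_j$ is uniform on a list of at most four values, whose range is at least $\|\Gamma\phi_j\|_\infty$. Hence $\inf_t\mathbb E|X_j-t|\ge\alpha_j$. Take $b$ as in (8), apply Lemma A.1 in each coordinate with $\eta=b_j-\varepsilon\sigma_j$, and sum. This gives
$$\mathbb E\,q(\Phi\bar\theta+b)\le\mathbb E\,q(\Phi\Theta+\varepsilon\sigma)<\min_{\theta'\in A,\ b'\in\mathcal B_\sigma}q(\Phi\theta'+b'),$$
where the strict inequality holds because $\Theta\in S$. This is impossible, since $\bar\theta\in A$ and $b\in\mathcal B_\sigma$. No such points exist, and Lemma A.2(i) proves (ii). □

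### C.2 The Proof of Lemma C.3

The lemma is a weighted version of the fact that random sign polytopes contain a large cube [Giannopoulos and Hartzoulaki, 2002]. We give a direct proof.

Let $p=e^{-k}/144$. By Sauer's lemma, halfspaces cut out at most $2^{(N+1)^2}$ subsets of $\{\pm1\}^N$. A uniform sample of size $\lceil(N+1)^2/p\rceil$ misses a given set of uniform measure at least $p$ with probability at most $e^{-(N+1)^2}$. By the union bound, there is a set $\mathcal U$ of at most this size that meets every halfspace of uniform measure at least $p$.

Fix $\beta$ and $\sigma$, and let $I=\{j:\beta_j=\varepsilon\}$. By the separation theorem, it suffices to show that for every $w\in\mathbb R^N$, the set $\mathcal U$ meets
$$E=\{u\in\{\pm1\}^N:\ u_I=\sigma_I,\ \langle w,\beta\odot u-\varepsilon\sigma\rangle\ge0\}.$$
This set is cut out by a halfspace, as one sees by adding a large multiple of $\sum_{j\in I}(\sigma_ju_j-1)$ to the left side of the inequality. We show that its uniform measure is at least $p$.

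Let $\pi$ be the product measure on the cube with $\mathbb E_\pi u_j=\varepsilon\sigma_j/\beta_j$. Under $\pi$, we have $u_I=\sigma_I$ almost surely, and
$$Z=\langle w,\beta\odot u-\varepsilon\sigma\rangle=\sum_{j\notin I}w_j\beta_j(u_j-\mathbb E_\pi u_j).$$
For $j\notin I$, the variable $u_j-\mathbb E_\pi u_j$ is bounded by $3/2$ and has variance at least $3/4$. Its fourth moment is thus at most three times its squared variance. By independence, $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives $(\mathbb E|Z|)^2\ge\mathbb EZ^2/3$.

If $Z$ is identically zero, then $\pi(E)=1$. Otherwise, since $Z$ is centered,
$$\pi(E)\ge\frac{(\mathbb EZ_+)^2}{\mathbb EZ^2}=\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac1{12}.$$
The density of $\pi$ with respect to the uniform measure has second moment $\prod_j(1+\varepsilon^2/\beta_j^2)\le e^k$. By the Cauchy–Schwarz inequality, the uniform measure of $E$ is at least $\pi(E)^2e^{-k}\ge p$. □
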